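\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\abar}{\bar{a}}
\newcommand{\tbar}{\bar{\tau}}
\newcommand{\lbar}{\bar{\ell}}
\newcommand{\ldrop}{\ell^{\dagger}}
\newcommand{\lc}{\ell^{\mathrm{c}}}
\newcommand{\Fc}{F^{\mathrm{c}}}
\newcommand{\Fd}{F^{\dagger}}
\newcommand{\wdes}{w_{\mathrm{des}}}
\newcommand{\tref}{\tau_{\mathrm{ref}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}

\title{Hidden Concavity of Readiness Barriers: Global Tracking
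Bounds for Overactuated Multirotor Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A readiness barrier keeps the wrench-rate authority of an overactuated
multirotor above a floor, but its wrench error has been bounded only
under conditions on the closed-loop state. We remove those conditions.
Although the barrier is not concave, we prove that its square root is
concave in thrust coordinates whenever the floor exceeds the
rotor-dropout level by $0.02$ nats, about $1\%$ of wrench-rate volume.
This holds for any number of fixed, heterogeneous rotors with
quadratic thrust and drag, and some positive margin is necessary. For
such floors and fixed spin directions, the certifiable wrenches form a
convex set, and each has a unique readiness-maximizing allocation,
analytic in the wrench. For the nominal continuous-time model, the
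existing filter with a linear barrier gain then obeys an error bound
from every certified state and for every continuously differentiable
command. Under a constant command, the ultimate error approaches the
least that the floor allows as the slack weight $\rho$ grows. If the
command, extrapolated linearly over an explicit horizon, stays
uniformly inside the certifiable set, the ultimate error is
$\mathcal{O}(\rho^{-1})$ instead of $\mathcal{O}(\rho^{-1/2})$. With an
unsquared slack penalty of sufficiently large finite weight, it is zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{R}{edundant} rotors let a multirotor produce one wrench
in many ways, and these ways differ in how quickly the wrench can be
changed afterwards. Classical allocation selects among them by effort
\cite{Johansen}. Franchi \cite{FranchiDAAM} measures instead the volume
of the available wrench rates, to which a rotor contributes little when
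it is nearly stopped or nearly saturated. Maximizing this volume at a
given wrench is a nonconvex problem whose solution can be set-valued.

Silano \cite{Silano} uses the corresponding log-determinant, the
\emph{readiness}, as a Control Barrier Function (CBF) \cite{Ames} in a
torque-level Quadratic Program (QP). If the floor lies above the
\emph{dropout level}, the best readiness available with a rotor
stopped, the certified set is forward invariant and no rotor reverses
\cite[Thm.~7]{Silano}. The price is a slack in the wrench equation. The
resulting error is $\mathcal{O}(\rho^{-1/2})$ for a slack weight $\rho$,
provided a demand bound and an alignment inequality hold at the states
that the closed loop visits \cite[Thm.~9]{Silano}.

Invariance alone does not ensure progress toward the command. CBF
filters can create undesired equilibria \cite{Tan}, even on bounded
convex safe sets \cite[Ex.~5.2]{Mestres}, and a filter resting at one
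is safe but stuck. Later work on readiness leaves this issue open.
Sampled and delayed implementations are certified in \cite{SilanoDelay}
by minimizing the nonconcave barrier over boxes. Servo tilt is used in
\cite{SilanoSaska} to recover readiness where speed redistribution
cannot. Smooth allocations with fixed spin directions are constructed in
\cite{FranchiFol,FranchiMizzoni}, but without a readiness floor.

We show that, slightly above the dropout level, the only obstruction to
convexity is the choice of spin directions. Once these are fixed, the
square root of the barrier is concave in the rotor thrusts. The wrench
is linear in the same variables, so the filter can always move straight
toward any certifiable wrench. This turns the invariance theorem of
\cite{Silano} into an invariance and convergence theorem for the same
filter.

\textbf{Contributions.} The results concern the nominal rotor model of
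\cite{Silano} and floors above an explicit level $\lc$, which is less
than $0.02$ nats above dropout on every airframe.
\emph{(i) Geometry:} $\sqrt h$ is concave in thrust coordinates
(Theorem~\ref{thm:concave}), and the margin cannot be removed
(Proposition~\ref{prop:margin}).
\emph{(ii) Certifiability:} in each orthant the certifiable wrenches
form a convex set with a unique analytic readiness-optimal allocation
(Corollary~\ref{cor:section}). Membership in this set, which is
necessary for exact tracking, is also sufficient for slow commands
(Corollary~\ref{cor:mission}).
\emph{(iii) Tracking:} with a linear barrier gain, the filter obeys an
error bound that involves no condition on the closed-loop state
(Theorem~\ref{thm:track}). For constant commands the bound tends to the
best possible error as $\rho\to\infty$. For commands whose linear
extrapolation stays uniformly inside the certifiable set, it gives
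order $\rho^{-1}$, or zero with a sufficiently heavy unsquared penalty.

\section{Modeling and Notation}
\label{sec:model}

We adopt the model of \cite{FranchiDAAM,Silano}. The spin rates
$v\in\R^n$ produce the wrench $w=A(v\odot|v|)\in\R^m$ and obey
\begin{equation}\label{eq:motor}
 m_i\dot v_i=-b_iv_i|v_i|+\tau_i,\qquad |\tau_i|\le\tbar_i,
\end{equation}
with $m_i,b_i,\tbar_i>0$. Our standing assumption is \textbf{A1}: $A$ has
rank $m<n$, and none of its columns $A_{\bullet i}$ is zero. On the box
$|v_i|<v_i^{\mathrm{sat}}:=\sqrt{\tbar_i/b_i}$, rotor $i$ has symmetric
acceleration capacity $\abar_i=(\tbar_i-b_iv_i^2)/m_i$, and the
readiness is
\[
 L=\ln\det\bigl(4A\diag(\psi_i)A^\top\bigr),\qquad \psi_i=v_i^2\abar_i^2 .
\]
Up to a constant, $L$ is twice the log-volume of the wrench-rate
ellipsoid. A floor $\lbar$ defines the barrier $h=L-\lbar$ and the
certified set $\Cset=\{h\ge0\}$ within the box.

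\emph{Thrust coordinates.} Fix the spin directions
$\varsigma\in\{\pm1\}^n$ and set $x_i=(v_i/v_i^{\mathrm{sat}})^2\in(0,1)$.
With $T_i=m_i/\sqrt{\tbar_ib_i}$ and $B=A\diag(\varsigma_i\tbar_i/b_i)$,
\begin{equation}\label{eq:xdyn}
 w=Bx,\qquad
 \dot x_i=\frac{2\sqrt{x_i}}{T_i}
 \Bigl(\frac{\varsigma_i\tau_i}{\tbar_i}-x_i\Bigr).
\end{equation}
Moreover $\psi_i=\psi_i^\star p(x_i)$, where
$\psi_i^\star=4\tbar_i^3/(27b_im_i^2)$ and
\[
 p(x)=\tfrac{27}{4}\,x(1-x)^2 .
\]
The profile $p$ rises from $0$ to $1$ on $[0,\frac13]$ and falls back to
$0$ on $[\frac13,1]$. Hence $L$ attains its maximum $L^{\max}$ at the
\emph{sweet spot} $x^\star=(\frac13,\dots,\frac13)$. We use the same
letters for a function of $v$ and its expression in $x$.

Let $S=A\diag(\psi_i^\star)A^\top$ and
$r_i=\sqrt{\psi_i^\star}\,S^{-1/2}A_{\bullet i}$, so that
$\sum_ir_ir_i^\top=I_m$. The leverages $\lambda_i=\|r_i\|^2\in(0,1]$ sum
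to $m$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:F}
 F:=e^{L-L^{\max}}=\det\sum_ip(x_i)r_ir_i^\top
 =\sum_{|I|=m}\pi_I\prod_{i\in I}p(x_i),
\end{equation}
where $\pi_I=\det[r_i]_{i\in I}^2$. Since
$\det(I_m-t\,r_jr_j^\top)=1-t\lambda_j$, we have $\sum_I\pi_I=1$ and
\begin{equation}\label{eq:drop}
 \sum_{I\not\ni j}\pi_I=1-\lambda_j,\qquad
 F\le1-\lambda_j\bigl(1-p(x_j)\bigr).
\end{equation}
Put $\Fd=1-\min_j\lambda_j\in(0,1)$. The dropout level of
\cite[Thm.~1]{Silano} is $\ldrop=L^{\max}+\ln\Fd$. By \eqref{eq:drop},
$F\le\Fd$ on the boundary of the cube $[0,1]^n$. For
$\ldrop<\lbar<L^{\max}$, the set
\[
 \Kset=\{x\in(0,1)^n:h(x)\ge0\}
\]
is therefore compact, and $\Cset$ consists of one copy of $\Kset$ in
each sign orthant. We call $\Wset=B\Kset$ the \emph{certifiable wrench
set} of the orthant $\varsigma$. An allocator that starts in this
orthant and holds the floor produces only wrenches in $\Wset$.

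\section{Concavity and Allocation Guarantees}
\label{sec:theory}

The profile $p$ is convex on $(\frac23,1)$, so the concavity of
$\ln\det$ does not pass to $L$. In fact $L$ fails to be concave at
certified states of an ordinary hexarotor (Section~\ref{sec:study}). Our
first result shows that a square root repairs this defect. Define the
\emph{concavity level} $\lc=L^{\max}+\ln\Fc$ by
\begin{equation}\label{eq:Fc}
 \Fc=\min\Bigl\{\frac{51}{50}\Fd,\ \frac{25\Fd+2}{27}\Bigr\}
 \in(\Fd,1).
\end{equation}

\begin{theorem}[Square-Root Concavity]\label{thm:concave}
Under A1, let $g=L-\lc$. The set $\Omega=\{x\in(0,1)^n:g(x)>0\}$ is
convex, and $\sqrt g$ has a negative definite Hessian on it.
Consequently, for every floor $\lbar\in(\lc,L^{\max})$:
\emph{(i)} $\Kset$ is strictly convex, and $\sqrt h$ is concave on it;
\emph{(ii)} for all $x,x'\in\Kset$,
\begin{equation}\label{eq:first}
 \nabla_xh(x)^\top(x'-x)\ge-2h(x),
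\end{equation}
with strict inequality if $h(x')>0$.
\end{theorem}

\begin{proof}
The proof uses Lemmas~\ref{lem:profile} and~\ref{lem:moment}, which are
proved independently in Section~\ref{ssec:geom}. Fix $x\in\Omega$ and a
direction $\xi\ne0$. Write $p_i,p_i',p_i''$ for $p$ and its derivatives
at $x_i$, and $L',L''$ for the derivatives of $L$ along $\xi$.

\emph{Step 1: the Hessian as a variance.} Draw a random set $I$ with
probability $\pi_I\prod_{i\in I}p_i/F$. Let $\sigma_i=\Pr(i\in I)$, which
is positive because $r_i\ne0$ belongs to some basis. Set
$\eta_i=\xi_ip_i'/p_i$ and $Y=\sum_{i\in I}\eta_i$. Differentiating
\eqref{eq:F} gives $L'=\E Y$ and
\begin{equation}\label{eq:hess}
 L''=\Bigl(\Var Y-\sum_i\sigma_i\eta_i^2\Bigr)
 +\sum_i\sigma_i\xi_i^2\frac{p_i''}{p_i}.
\end{equation}
The term in parentheses is the second derivative at $t=0$ of the concave
function $\ln\det\sum_ip_i(1+t\eta_i)r_ir_i^\top$, so it is nonpositive.
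Doubling \eqref{eq:hess} and discarding one copy of that term yields
\begin{equation}\label{eq:half}
 2L''\le\Var Y-\sum_i\sigma_i\chi(x_i)\xi_i^2,
\end{equation}
where
\begin{equation}\label{eq:chi}
 \chi(x):=\frac{p'^2-2pp''}{p^2}=\frac{1+3x}{x^2(1-x)}>0 .
\end{equation}
We also define
\begin{equation}\label{eq:z}
 z(x):=\frac{(p'/p)^2}{\chi}=\frac{(1-3x)^2}{(1-x)(1+3x)},
 \qquad z_i=z(x_i).
\end{equation}

\emph{Step 2: using the floor.} Let
$\Gamma_I=(1+\sum_{i\in I}z_i)\prod_{i\in I}p_i$. For every rotor $j$,
Lemma~\ref{lem:profile} and \eqref{eq:F}--\eqref{eq:drop} give
\[
 \sum_{I\not\ni j}\pi_I\Gamma_I\le
 \min\Bigl\{\tfrac{51}{50}\Fd,\ \Fd+\tfrac{2}{25}(1-F)\Bigr\}\le\Fc .
\]
The last inequality is immediate if $\Fc$ is the first entry of
\eqref{eq:Fc}. Otherwise $\Fc=\Fd+\frac2{25}(1-\Fc)$, and it follows from
$F>\Fc$. Dividing by $F$ and setting $\varepsilon=1-e^{-g}\in(0,1)$, we
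obtain
\[
 \E\Bigl[\one_{j\notin I}\Bigl(1+\sum_{i\in I}z_i\Bigr)\Bigr]
 \le1-\varepsilon\qquad\text{for all }j .
\]

\emph{Step 3: the differential inequality.} Apply
Lemma~\ref{lem:moment} with $y_i=\eta_i/z_i$ if $z_i>0$, and $y_i=0$
otherwise. Then $z_iy_i=\eta_i$ and $z_iy_i^2\le\chi(x_i)\xi_i^2$, so
\[
 \Var Y\le\Bigl(\frac1\varepsilon-1\Bigr)L'^2
 +(1-\varepsilon)\sum_i\sigma_i\chi(x_i)\xi_i^2 .
\]
Since $1/\varepsilon-1=1/(e^g-1)\le1/g$, inequality \eqref{eq:half} gives
\[
 2L''-\frac{L'^2}{g}\le-\varepsilon\sum_i\sigma_i\chi(x_i)\xi_i^2<0 .
\]
The left side equals $4\sqrt g\,(\sqrt g)''$, which proves the Hessian
claim.

\emph{Step 4: convexity.} The open set $\Omega$ is connected, because no
$p(x_i)$ decreases as $x$ moves straight to $x^\star$. Fix $x\in\Omega$.
The points $x'$ with $[x,x']\subset\Omega$ form a nonempty open subset
of $\Omega$. On each such segment, concavity gives
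$g\ge\min\{g(x),g(x')\}$. This bound passes to limits $x'\in\Omega$, so
the subset is also closed in $\Omega$. It is therefore all of $\Omega$,
and $\Omega$ is convex.

Finally let $\bar g=\lbar-\lc>0$. Then $\Kset=\{g\ge\bar g\}$ is a
superlevel set of the strictly concave function $\sqrt g$. Also $\sqrt h$
is the composition of $\sqrt g$ with the concave increasing map
$t\mapsto\sqrt{t^2-\bar g}$. This proves (i). For (ii), the tangent
inequality for $\sqrt g$ gives
\begin{align*}
 \nabla_xh(x)^\top(x'-x)&\ge2\sqrt{g(x)g(x')}-2g(x)\\
 &\ge2\bar g-2g(x)=-2h(x),
\end{align*}
and the second step is strict if $g(x')>\bar g$.
\end{proof}

The margin is small on every airframe:
\begin{equation}\label{eq:margin}
 \lc-\ldrop\le\min\bigl\{\ln1.02,\ \tfrac1{12}(L^{\max}-\ldrop)\bigr\}.
\end{equation}
To see this, put $\Delta=L^{\max}-\ldrop$. The first entry of
\eqref{eq:Fc} gives the margin $\ln1.02<0.02$, which settles
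$\Delta\ge0.24$. The second gives $\ln(1+\frac2{27}(e^\Delta-1))$. This is
convex in $\Delta$, zero at $0$, and below $0.02$ at $0.24$, which
settles $\Delta\le0.24$. In terms of wrench-rate volume, the margin is
less than $1\%$.

\subsection{Rotor profile and a second-moment bound}
\label{ssec:geom}

The law of $I$ above is a determinantal measure \cite{Lyons}. Reading
the Hessian of a generating polynomial as a covariance is a standard
device in the study of fractional log-concavity \cite{Alimohammadi}. The
ingredients particular to readiness are the next two lemmas. The first
contains everything we need about the cubic $p$.

\begin{lemma}[Profile Inequalities]\label{lem:profile}
For any finite family of numbers $x_i\in(0,1)$, let $P=\prod_ip(x_i)$ and
$Z=\sum_iz(x_i)$, with $z$ as in \eqref{eq:z}. Then
\[
 P(1+Z)\le\min\Bigl\{\tfrac{51}{50},\ 1+\tfrac2{25}(1-P)\Bigr\}.
\]
\end{lemma}

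\begin{proof}
Consider first a single rotor. We have $1-p=(1-3x)^2(4-3x)/4$. After
cancelling $(1-3x)^2$, the inequality $25pz\le27(1-p)$ becomes
$25x(1-x)\le(4-3x)(1+3x)$, that is, $x(1-x)\le\frac14$. Hence
\begin{equation}\label{eq:one}
 p\,\bigl(1+\tfrac{25}{27}z\bigr)\le1 .
\end{equation}
Next, with $t=3x-1\in(-1,2)$,
\begin{equation}\label{eq:two}
 p(1+z)-1=\frac{t^3(1-t)}{2(2+t)}\le\frac1{50}.
\end{equation}
The bound is trivial unless $0<t<1$. For $0<t\le\frac23$, we have
$t^2(1-t)\le\frac4{27}$, so $25t^3(1-t)\le4t\le2+t$. For $t\ge\frac23$, we
have $25t^3(1-t)\le25\cdot\frac{27}{256}<\frac83\le2+t$.

Multiplying \eqref{eq:one} over the family gives
$P(1+\frac{25}{27}Z)\le1$. Thus $P(1+Z)\le P+\frac{27}{25}(1-P)$, which is
the second bound.

For the first bound, suppose a subfamily has $Z\ge\frac2{25}$. Adding one
more rotor multiplies its value of $P(1+Z)$ by
\[
 p\Bigl(1+\frac z{1+Z}\Bigr)\le p\,\bigl(1+\tfrac{25}{27}z\bigr)\le1 .
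\]
If some rotor has $z\ge\frac2{25}$, we start from that rotor and conclude
by \eqref{eq:two}. Otherwise we collect rotors until $Z\ge\frac2{25}$ or
none is left. This subfamily has $Z<\frac4{25}$, and so
\[
 P(1+Z)\le\frac{1+Z}{1+\frac{25}{27}Z}\le1+\frac2{27}Z<\frac{51}{50}.
\]
Adding the remaining rotors does not increase the value.
\end{proof}

The second lemma holds for any random subset. Its proof examines the
extreme entries of an eigenvector, as in row-sum bounds of
Gershgorin or Dobrushin type.

\begin{lemma}[Second-Moment Bound]\label{lem:moment}
Let $I\subset\{1,\dots,n\}$ be random, with $\sigma_i=\Pr(i\in I)$.
Suppose that $z_i\ge0$ and $\varepsilon\in(0,1)$ satisfy
\begin{equation}\label{eq:hyp}
 \E\Bigl[\one_{j\notin I}\Bigl(1+\sum_{i\in I}z_i\Bigr)\Bigr]
 \le1-\varepsilon\qquad\text{for all }j .
\end{equation}
Then for every $y\in\R^n$, the sum $Y=\sum_{i\in I}z_iy_i$ satisfies
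\[
 \E Y^2\le\frac{(\E Y)^2}{\varepsilon}
 +(1-\varepsilon)\sum_i\sigma_iz_iy_i^2 .
\]
\end{lemma}

\begin{proof}
Indices with $z_i=0$ can be discarded, and the claim is trivial if none
remains. Hypothesis \eqref{eq:hyp} reads
\begin{equation}\label{eq:row}
 0\le\E\Bigl[\one_{j\notin I}\sum_{i\in I}z_i\Bigr]\le\sigma_j-\varepsilon,
\end{equation}
so $\sigma_j\ge\varepsilon$. Let $y\ne0$ maximize the Rayleigh quotient
\[
 \frac{\E Y^2-(\E Y)^2/\varepsilon}{\sum_i\sigma_iz_iy_i^2},
\]
and let $\Lambda$ be the maximum. We must show $\Lambda\le1-\varepsilon$,
so assume $\Lambda>0$. Choose the sign of $y$ so that
$\beta:=\E Y/\varepsilon\ge0$. Stationarity in $y_j$ gives
$\Lambda\sigma_jy_j=\E[Y\one_{j\in I}]-\sigma_j\beta$, or equivalently
\begin{equation}\label{eq:eig}
 \Lambda\sigma_jy_j=-\E[Y\one_{j\notin I}]-(\sigma_j-\varepsilon)\beta .
\end{equation}
Put $G=\max_iy_i$ and $H=\max\{0,-\min_iy_i\}$. We have $G>0$, because
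$y\ne0$ and $\sum_i\sigma_iz_iy_i=\E Y\ge0$. By \eqref{eq:row},
\[
 -H(\sigma_j-\varepsilon)\le\E[Y\one_{j\notin I}]\le G(\sigma_j-\varepsilon).
\]
At an index with $y_j=G$, equation \eqref{eq:eig} yields
$0<\Lambda G\le(1-\varepsilon/\sigma_j)(H-\beta)$. The first factor on
the right lies in $[0,1-\varepsilon]$. Hence $H>\beta\ge0$ and
\[
 \Lambda G\le(1-\varepsilon)(H-\beta).
\]
Since $H>0$, some index has $y_j=-H$, and there \eqref{eq:eig} yields
\[
 \Lambda H\le(1-\varepsilon)(G+\beta).
\]
Adding the last two inequalities gives $\Lambda\le1-\varepsilon$.
\end{proof}

\subsection{Certifiable wrenches and missions}
\label{ssec:cert}

From here on we assume \textbf{A2}: $\lc<\lbar<L^{\max}$. The scope of
the results is one orthant, since a certified trajectory cannot leave
the orthant in which it starts.

\begin{corollary}[Optimal Section]\label{cor:section}
Under A1--A2, $\Wset$ is a compact convex set with nonempty interior.
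For each $w\in\Wset$, the readiness has a unique maximizer $s(w)$ on
$\{x\in(0,1)^n:Bx=w\}$. It lies in $\Kset$ and is the only stationary
point of $L$ on $\{x\in\Kset:Bx=w\}$. The map $s$ is real analytic on a
neighborhood of $\Wset$.
\end{corollary}

\begin{proof}
The first claim holds because $\Kset$ is a convex body and $B$ is onto.
For $w\in B\Omega$, the maximum over the fiber is attained in $\Omega$,
since the sets $\{g\ge c\}$ with $c>0$ are compact. Strict concavity of
$\sqrt g$ makes the maximizer the unique solution in $\Omega$ of
$\nabla\sqrt g(x)=B^\top\nu$, $Bx=w$. The Jacobian of this system in
$(x,\nu)$ is nonsingular, because the Hessian is negative definite and
$B$ has full row rank. The analytic implicit function theorem now
applies on the open set $B\Omega\supset\Wset$.
\end{proof}

Thus a polytope of wrenches is certifiable exactly when its vertices
are, and each vertex is tested by one concave maximization. Redistribution
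at constant wrench gives no first-order readiness gain at a regular
local maximizer \cite[Prop.~3]{SilanoSaska}. Corollary~\ref{cor:section}
shows that this zero-sum regime occurs at exactly one point of each
certified fiber in the orthant.

A command cannot be tracked above the floor if one of its fibers misses
the certified set \cite[Prop.~2]{Silano}. We now obtain a converse. The
symmetric capacity bound $|\dot v_i|\le\abar_i$ reads
\begin{equation}\label{eq:sac}
 |\dot x_i|\le\kappa_i(x_i):=2\sqrt{x_i}\,(1-x_i)/T_i ,
\end{equation}
and by \eqref{eq:xdyn} it implies $|\tau_i|\le\tbar_i$. A \emph{certified
lift} of a command $\wdes(\cdot)$ is a Lipschitz curve in $\Kset$ that
satisfies $Bx(t)=\wdes(t)$ and, almost everywhere, \eqref{eq:sac}. Let
$\underline\kappa=\min_{x\in\Kset}\min_i\kappa_i(x_i)>0$.

\begin{corollary}[Certifiable Missions]\label{cor:mission}
Assume A1--A2.
\emph{(i)} Every $C^1$ command with values in $\Wset$ and
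$\|\dot w_{\mathrm{des}}\|\le\underline\kappa/\max_{\Wset}\|Ds\|$ has a
certified lift.
\emph{(ii)} At any speed, the existence of a certified lift is a convex
feasibility problem in the curve $x(\cdot)$.
\emph{(iii)} If a command has a certified lift, then from every
$x(0)\in\Kset$ some admissible torque holds the floor and achieves
$\wdes(t)-w(t)=e^{-\underline\kappa t}(\wdes(t)-w(0))$.
\end{corollary}

\begin{proof}
For (i), take $x(t)=s(\wdes(t))$. Item (ii) holds because $\Kset$ is
convex and each $\kappa_i$ is concave. For (iii), let $y(\cdot)$ be a
lift, put $\omega=e^{-\underline\kappa t}$, and follow the curve
$x=\omega x(0)+(1-\omega)y$, which lies in $\Kset$. As $|y_i-x_i(0)|<1$,
\begin{align*}
 |\dot x_i|&\le\omega\underline\kappa+(1-\omega)\kappa_i(y_i)\\
 &\le\omega\kappa_i(x_i(0))+(1-\omega)\kappa_i(y_i)\le\kappa_i(x_i).
\end{align*}
Applying $B$ to the curve gives the stated error.
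\end{proof}

\subsection{Allocation filter and global tracking}
\label{ssec:filter}

Corollary~\ref{cor:mission} uses a planned trajectory. We now turn to
feedback. Let $\tilde w=\wdes-w$, $\mu=\dot w_{\mathrm{des}}+k_w\tilde w$,
and $J=2A\diag(|v|)$, and let $a(v,\tau)$ be the acceleration $\dot v$
given by \eqref{eq:motor}. For $q\in\{1,2\}$ the filter solves
\begin{equation}\label{eq:qp}
 \begin{aligned}
 \min_{\tau,\delta}\ &\|\tau-\tref\|_R^2+\rho\|\delta\|^q\\
 \text{s.t. }\ &\nabla_vh^\top a\ge-\alpha h,\quad
 Ja=\mu+\delta,\quad|\tau|\le\tbar .
 \end{aligned}
\end{equation}
For $q=2$ this is the QP of \cite{Silano} with the linear barrier gain
used in its simulations. For $q=1$ it is a second-order cone program
with a classical exact penalty \cite{Han}.

We assume \textbf{A3}: $\alpha,k_w,\rho>0$ and $R\succ0$; the command
$\wdes$ is $C^1$; and $\tref(t,v)$ is continuous with $|\tref|\le\tbar$.
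The nominal allocator is otherwise arbitrary. As in \cite{Silano}, put
$c_\tau=2\|R\|^{1/2}\|\tbar\|$, so that $\|\tau-\tref\|_R\le c_\tau$ on
the torque box. Define
\begin{equation}\label{eq:k}
 \begin{aligned}
 \underline p_i&=1-(1-e^{\lbar-L^{\max}})/\lambda_i>0,\\
 k&=\min\Bigl\{k_w,\ \frac\alpha2,\
 \min_i\frac{4\sqrt{\underline p_i}}{3\sqrt3\,T_i}\Bigr\}.
 \end{aligned}
\end{equation}
The rate $k$ appears only in the analysis.

\begin{lemma}[Straight-Line Pursuit]\label{lem:pursuit}
Under A1--A3, for all $x,x'\in\Kset$ the velocity $\dot x=k(x'-x)$ is
produced by a torque with $0<\varsigma_i\tau_i<\tbar_i$. This torque
satisfies the barrier constraint of \eqref{eq:qp}, strictly if $h(x')>0$.
\end{lemma}

\begin{proof}
On $\Kset$, inequality \eqref{eq:drop} gives $p(x_i)\ge\underline p_i$,
and hence $x_i\ge\frac4{27}\underline p_i$. Therefore
$\omega_i:=kT_i/(2\sqrt{x_i})\in(0,1]$. By \eqref{eq:xdyn}, the required
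torque is
\[
 \varsigma_i\tau_i/\tbar_i=(1-\omega_i)x_i+\omega_ix_i'\in(0,1).
\]
By \eqref{eq:first}, $\dot h\ge-2kh\ge-\alpha h$, and the first
inequality is strict if $h(x')>0$.
\end{proof}

At every certified state, the filter can thus deliver the wrench rate
$k(w'-w)$ for every $w'\in\Wset$. To measure a command against this
set, we use the signed distance
\begin{equation}\label{eq:sd}
 \sd(y)=\max_{\|e\|=1}\ \min_{w'\in\Wset}e^\top(w'-y).
\end{equation}
Because $\Wset$ is a convex body, $\sd$ is the distance to $\Wset$
outside it, and minus the distance to $\partial\Wset$ inside it. With
$d_+=\max\{d,0\}$, set
\[
 E_1(d)=\Bigl(d+\frac{c_\tau^2}{k\rho}\Bigr)_+,\quad
 E_2(d)=\frac12\Bigl(d+\sqrt{d^2+\frac{2c_\tau^2}{k^2\rho}}\,\Bigr).
\]
Both functions are nonnegative, nondecreasing, and $1$-Lipschitz, and
both tend to $d_+$ as $\rho\to\infty$. In particular,
\begin{equation}\label{eq:E2}
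 E_2(d)\le d_++\min\Bigl\{\frac{c_\tau}{k\sqrt{2\rho}},\
 \frac{c_\tau^2}{2k^2|d|\rho}\Bigr\}.
\end{equation}
Finally, the \emph{look-ahead command} is
$\hat w=\wdes+\dot w_{\mathrm{des}}/k$.

\begin{theorem}[Forward Invariance with Global Tracking]\label{thm:track}
Assume A1--A3, and let $v(0)\in\Cset$ lie in the orthant $\varsigma$. The
closed loop \eqref{eq:motor}, \eqref{eq:qp} has a solution. Every maximal
solution is defined for all $t\ge0$, remains in $\Cset$ and in that
orthant, and satisfies
\begin{multline}\label{eq:main}
 \|\tilde w(t)\|\le e^{-kt}\|\tilde w(0)\|\\
 +k\int_0^te^{-k(t-t')}E_q\bigl(\sd(\hat w(t'))\bigr)\,dt' .
\end{multline}
In particular:

\emph{(i)} Suppose $\sd(\hat w(t))\le-r<0$ for all $t$. For $q=2$,
\[
 \limsup_{t\to\infty}\|\tilde w(t)\|\le\frac{c_\tau^2}{2k^2r\rho}.
\]
For $q=1$ and $\rho\ge c_\tau^2/(kr)$, we have
$\|\tilde w(t)\|\le e^{-kt}\|\tilde w(0)\|$.

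\emph{(ii)} For any constant command, certifiable or not, with
$d=\sd(\wdes)$,
\[
 \limsup_{t\to\infty}\|\tilde w(t)\|\le E_q(d).
\]
Every allocator that holds the floor from $v(0)$ has
$\|\tilde w(t)\|\ge d_+$ at all times. The gap $E_q(d)-d_+$ is
$\mathcal{O}(\rho^{-1})$, except when $q=2$ and $d=0$, where it is
$\mathcal{O}(\rho^{-1/2})$.
\end{theorem}

\begin{proof}
\emph{Existence and invariance.} Eliminate $\delta$, which is affine in
$\tau$. The cost is then continuous, and strictly convex in $\tau$. By
Lemma~\ref{lem:pursuit} with $x'=x^\star$, the constraints are strictly
feasible on $\Kset$, and hence on a neighborhood of it. On this
neighborhood the feasible set is compact and convex, and it varies
continuously with the state. Berge's maximum theorem \cite{Berge} makes
the unique minimizer continuous in $(t,v)$, so Peano's theorem provides
$C^1$ solutions. Each of them has $\dot h\ge-\alpha h$ and stays in the
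compact set $\Kset$, so it extends to all $t\ge0$.

\emph{Slack bound.} At any time and any certified state, put $y=w+\mu/k$.
We claim that the optimal slack satisfies
\begin{equation}\label{eq:slack}
 \|\delta\|\le k\,E_q(\sd(y)).
\end{equation}
Assume $\delta\ne0$ and let $e=\delta/\|\delta\|$. By \eqref{eq:sd}, some
$x'\in\Kset$ has $e^\top(Bx'-y)\le\sd(y)$. Lemma~\ref{lem:pursuit} supplies
a feasible torque $\tau'$ whose slack is
\[
 \delta'=k(Bx'-w)-\mu=k(Bx'-y).
\]
Move from the optimal torque toward $\tau'$ along the feasible segment,
parametrized by $[0,1]$. The first term of the cost is convex with
values in $[0,c_\tau^2]$, so its initial derivative is at most
$c_\tau^2$. Optimality then gives
\[
 0\le c_\tau^2+q\rho\|\delta\|^{q-1}e^\top(\delta'-\delta).
\]
Since $e^\top\delta'\le k\sd(y)$, it follows that
\[
 q\rho\|\delta\|^{q-1}\bigl(\|\delta\|-k\sd(y)\bigr)\le c_\tau^2 .
\]
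Solving for $\|\delta\|$ proves \eqref{eq:slack} for both values of $q$.

\emph{Error bound.} We have $y=\hat w+(k_w/k-1)\tilde w$ and $k_w\ge k$.
As $E_q\circ\sd$ is $1$-Lipschitz, \eqref{eq:slack} implies
\[
 \|\delta\|\le kE_q(\sd(\hat w))+(k_w-k)\|\tilde w\| .
\]
The wrench constraint gives $\dot{\tilde w}=-k_w\tilde w-\delta$. Hence,
almost everywhere,
\[
 \tfrac{d}{dt}\|\tilde w\|\le-k\|\tilde w\|+kE_q(\sd(\hat w)),
\]
and integration yields \eqref{eq:main}. Items (i) and (ii) follow from
\eqref{eq:E2}, the definition of $E_1$, and the fact that holding the
floor forces $w(t)\in\Wset$.
\end{proof}

Item (ii) excludes deadlock: the error at any equilibrium is within
$E_q(d)-d_+$ of the best error compatible with the floor. The hypothesis
of (i) concerns the command alone. It holds, for example, if a ball of
radius $2r$ about $\wdes(t)$ lies in $\Wset$ and
$\|\dot w_{\mathrm{des}}\|\le kr$. It needs neither a bound on the initial
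error nor the alignment ratio of \cite{Silano}. Moreover, on any interval
where $\sd(w+\mu/k)\le-r$, inequality \eqref{eq:slack} gives a slack of
order $\rho^{-1}$, and the error decays at the full rate $k_w$ up to that
slack.

\begin{remark}[Floors within the margin]
Suppose $\ldrop<\lbar\le\lc$, and choose any $\lbar'\in(\lc,L^{\max})$.
The torque bound in Lemma~\ref{lem:pursuit} uses only $\lbar>\ldrop$.
Pursuing $x^\star$ is therefore admissible on all of $\Kset$. It never
lowers $L$, and it reaches $\{L\ge\lbar'\}$ in finite time. From then on,
Theorem~\ref{thm:track} applies to the filter with floor $\lbar'$. By
\eqref{eq:margin}, $\lbar'$ can be taken so that the only certifiable
wrenches given up are those whose best readiness in the orthant is
within $0.02$ nats of dropout.
\end{remark}

\section{Analytical Case Studies}
\label{sec:study}

\subsubsection{Symmetric hexarotor}
The hexarotor of \cite{Silano} has $\lambda_i=\frac23$, a common time
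scale $T_i=T_0$, and $\ldrop=-11.226$. Hence $\lc\approx-11.21$, and all
floors of its collective-thrust sweep, from $-11.14$ to $-10.87$, satisfy
A2. With the gains used there, \eqref{eq:k} gives $k$ between about
$0.16/T_0$ and $0.36/T_0$. The look-ahead horizon is therefore roughly
three to six motor time scales.

The barrier itself is not concave on this vehicle. With five rotors at
the sweet spot, $L=\ldrop+\ln(1+2p(x_1))$. At $x_1=0.8$ we have $p=0.216$,
$p'=-1.89$, and $p''=5.4$. Thus $L\approx\ldrop+0.36$, and
\[
 \frac{\partial^2L}{\partial x_1^2}
 =\frac{2p''(1+2p)-4p'^2}{(1+2p)^2}\approx0.57>0 .
\]

\subsubsection{Necessity of a margin}
The dropout inequality $\lbar>\ldrop$ separates the orthants, but it does
not make their certified parts convex.

\begin{proposition}[Nonconvexity Near Dropout]\label{prop:margin}
Assume A1, $m\ge2$, and $\lambda_i=m/n$ for all $i$. Then $\Kset$ is
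nonconvex for every floor $\lbar>\ldrop$ sufficiently close to $\ldrop$.
For each such floor, some choice of motor parameters with the same $A$
and the same function $L(x)$ makes $\Wset$ nonconvex as well.
\end{proposition}

\begin{proof}
Write $\lambda=m/n$ and number the rotors so that $r_1,r_2$ are not
parallel. Put $\beta=\lambda-(r_1^\top r_2)^2/\lambda\in(0,1)$ and
$Q(t)=t^2(3-t)/4$. Consider the affine slice $x_1=1-\zeta/3$,
$x_2=(1+y)/3$, and $x_i=\frac13$ for $i\ge3$. There $p(x_1)=Q(\zeta)$ and
$p(x_2)=1-Q(y)$. Expanding the rank-two perturbation of the identity in
\eqref{eq:F} gives
\[
 F-\Fd=\lambda\bigl[Q(\zeta)(1-\beta Q(y))-(1-\beta)Q(y)\bigr].
\]
Let $c=\sqrt{1-\beta}\in(0,1)$. For small $\zeta,y>0$, the sign of
$F-\Fd$ is that of $\zeta-\varphi(y)$, where the analytic function
$\varphi$ solves
\[
 \varphi\sqrt{1-\varphi/3}=cy\sqrt{\frac{1-y/3}{1-\beta Q(y)}} .
\]
Its expansion is $\varphi(y)=cy-\frac16c(1-c)y^2+\mathcal{O}(y^3)$, so
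$\varphi$ is strictly concave near $0$. Two points slightly above its
graph can therefore have their midpoint below it. Both points are
certified for all floors close enough to $\ldrop$, and the midpoint is
not.

Moving $x_i$ to $\frac13$ never lowers $L$, so the projection of $\Kset$
onto $(x_1,x_2)$ equals its nonconvex slice. For $i\ge3$, replace
$(b_i,m_i)$ by $(Nb_i,m_i/\sqrt N)$. This preserves $\psi_i^\star$ and
$\Kset$, and divides column $i$ of $B$ by $N$. As $N\to\infty$, the set
$\Wset$ converges in Hausdorff distance to an injective linear image of
the slice. A limit of convex sets is convex, so $\Wset$ is nonconvex for
large $N$.
\end{proof}

The margin is the cost of working in coordinates in which the wrench is
linear. In the angles
$\theta_i=\operatorname{sgn}(x_i-\frac13)\arccos\sqrt{p(x_i)}$ the
profile is $\cos^2\theta$, for which $\chi=4$, $z=\tan^2\theta$, and
$\Gamma_I\le1$. The proof of Theorem~\ref{thm:concave} then applies with
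$\Fc$ replaced by $\Fd$. It shows that $\sqrt{L-\ldrop}$ is strictly
concave in $\theta$ on the whole convex set $\{L>\ldrop\}$.

\subsubsection{Sharpness of the error order}
The order $\rho^{-1}$ in Theorem~\ref{thm:track}(i) cannot be improved
for $q=2$. Take $A=[1\ \ 1]$, unit motor parameters, $R=I_2$, $\tref=0$,
and $\wdes=\frac23$, the sweet-spot wrench. At $v_1=v_2=\sqrt x$, the
unconstrained minimizer of \eqref{eq:qp} is characterized by
$\tau_i=-2\rho\sqrt x\,\delta$. It equals the equilibrium torque
$\tau_i=x$, for which $\delta=-k_w\tilde w$, exactly when
\[
 \tilde w=\tfrac23-2x=\frac{\sqrt x}{2k_w\rho}.
\]
The root tends to $\frac13$ as $\rho\to\infty$, so both inequality
constraints are inactive for large $\rho$. The closed loop then has a
certified equilibrium with $\tilde w\sim1/(2\sqrt3\,k_w\rho)$.

\section{Conclusion}
\label{sec:conclusion}

Raising the certified wrench-rate volume by $1\%$ over its dropout value
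is enough to make the square root of the readiness barrier concave in
thrust coordinates. Within an orthant, certifiability is then a convex
question and the readiness-optimal allocation is unique. The barrier
filter of \cite{Silano} is forward invariant and also obeys a tracking
bound from every certified state.

\emph{Scope and limitations.} The results concern fixed rotors and the
nominal continuous-time model; no simulation or flight data are
reported. The tracking bound does not cover delay or parameter error,
for which \cite{Silano,SilanoDelay} give safety guarantees. The rate $k$
is a worst case over the certified set and can be well below $k_w$, so
\eqref{eq:main} is most informative for commands that are slow on the
time scale $1/k$. Faster missions fall under the convex test of
Corollary~\ref{cor:mission}, which assumes that the command is known in
advance. Some margin above dropout is necessary, but we do not claim that
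the constants in \eqref{eq:Fc} are the smallest possible.

\end{document}
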